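# When does the predictive renewal function determine a Dirichlet prior?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the law of the times between events have a Dirichlet process prior, with known total mass $a$ and prior guess $P$ on $(0,\infty)$. Let $m$ be the prior expectation of the renewal function. We prove that, among guesses for which $m$ is finite, $m$ determines $P$ if and only if $a\ge1$. For each $a<1$, a continuum of guesses with positive densities share the same $m$ on the whole half-line, and uniqueness returns if the guesses have a finite negative moment of order above a critical exponent. For $a=1$ we recover $P$ explicitly. We also show that, for $a=1$, no guess reproduces on the whole half-line the renewal function of a Poisson process, or of any interarrival law with rational Laplace transform. The obstruction comes from the nontrivial zeros of the Riemann zeta function.

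*Key words and phrases.* Renewal function, Dirichlet process, prior elicitation, identifiability, Dirichlet series.

*AMS subject classifications.* 62G05, 60K05, 60G09, 11M41.

## 1 Introduction and motivation

In reliability and in traffic modelling, prior opinion often concerns counts. An engineer may know how many failures to expect within a month or a year, and have little to say about the distribution of the time between two failures. It is then natural to try to specify a prior through expected counts.

Let $X_1,X_2,\dots$ be positive times between events, *i.i.d.* given a random distribution $F$. The expected number of events in $[0,t]$, given $F$, is the renewal function $M(t)=\sum_{k\ge1}F^{*k}(t)$. We take $F$ to be a Dirichlet process $\mathcal D(a,P)$ (Ferguson (1973)), with total mass $a>0$ and prior guess $P$, a probability on $(0,\infty)$. Measures and their distribution functions are denoted by the same symbol. The *predictive renewal function* is

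$$m_{a,P}(t)=E[M(t)].\tag{1}$$

Conti and Muliere (manuscript) base the prediction of future counts on the posterior version of (1). They point out that a prior for $M$ is hard to construct directly, and therefore place it on $F$. This leaves open whether an opinion about $M$ can be translated into such a prior. For nonrandom $F$, the renewal equation recovers $F$ from $M$. We ask whether, for fixed $a$, the function (1) likewise determines $P$, and whether it can be prescribed.

The first question has a sharp answer. Among guesses with finite (1), **the map $P\mapsto m_{a,P}$ is one-to-one if and only if $a\ge1$** (Propositions 1 and 3). For $a<1$ there is a critical exponent $\sigma_a>1-a$: within the class $\int x^{-\beta}dP<\infty$, uniqueness holds if $\beta>\sigma_a$ and fails if $0<\beta<\sigma_a$ (Propositions 2 and 3). The second question is studied for $a=1$ only. There, even the Poisson function $\lambda t$ cannot be prescribed on $[0,\infty)$ (Proposition 4).

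The closest earlier work is Coen *et al.* (2019). They express (1) as a series, and show by a mixed Poisson example that expected counts do not characterize a general exchangeable sequence. For every fixed $a$, the entire *law* of the mean of a Dirichlet process, when that mean exists, determines the guess; see Cifarelli and Regazzini (1990) and Lijoi and Regazzini (2004). Dolera and Favaro (2026) give related inversion formulas for the mean and variance. In our problem only expectations are given, and we know of no earlier identifiability result for it.

Section 2 introduces the Dirichlet series that governs the problem. Uniqueness is proved in Section 3, and its failure in Section 4. Section 5 deals with prescribed renewal functions, and Section 6 concludes.

## 2 The predictive renewal function and a Dirichlet series

Let $U=E\sum_{k\ge0}F^{*k}$, so that $U[0,t]=1+m_{a,P}(t)$. Write $\nu^{(j)}$ for the image of a measure $\nu$ under $x\mapsto jx$, and $\exp_*$ for the convolution exponential. Put $w_k=k!\,\Gamma(a)/\Gamma(k+a)$. Ewens' sampling formula gives (Coen *et al.* (2019), Proposition 3)

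$$E[F^{*k}]=w_k\,[y^k]\exp_*\Big(a\sum_{j\ge1}\frac{y^j}{j}P^{(j)}\Big),\tag{2}$$

where $[y^k]$ extracts a coefficient. Hence

$$U=\delta_0+\sum_{n\ge1}\frac{a^n}{n!}\sum_{j_1,\dots,j_n\ge1}\frac{w_{j_1+\dots+j_n}}{j_1\cdots j_n}\,P^{(j_1)}*\dots*P^{(j_n)}.\tag{3}$$

The term $n=1$ is $TP$, where

$$T\nu=\sum_{j\ge1}c_j\nu^{(j)},\qquad c_j=\frac{aw_j}{j}=a\int_0^1y^{j-1}(1-y)^{a-1}dy.$$

We call $P$ *admissible* if $m_{a,P}$ is finite everywhere. For $a>1$, the identity $w_k=(a-1)\int_0^1y^k(1-y)^{a-2}dy$ gives

$$U=(a-1)\int_0^1\exp_*\Big(a\sum_j\frac{y^j}{j}P^{(j)}\Big)(1-y)^{a-2}dy.\tag{4}$$

The Laplace transform of (4) is finite for large arguments, so every $P$ is admissible.

For $a\le1$, the factors in $w_k=\prod_{i=0}^{k-1}(i+1)/(i+a)$ are nonincreasing. Thus $w_{k+l}\le w_kw_l$, and $TP\le U\le\exp_*(TP)$. Since $c_j\asymp j^{-a}$, admissibility means $\int_0^1x^{a-1}dP<\infty$ if $a<1$, and $\int_0^1\log(1/x)\,dP<\infty$ if $a=1$. In these cases $U$ has a finite Laplace transform on $\operatorname{Re}s>0$.

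Dilations compose multiplicatively, so inverting $T$ amounts to inverting $c=(c_j)$ under Dirichlet convolution. Let $\ell^1_\beta$ be the Dirichlet convolution algebra with norm $\sum|u_j|j^{-\beta}$, and set

$$Z(z)=\sum_{j\ge1}c_jj^{-z},\qquad \operatorname{Re}z>1-a.$$

The functional equation of $\Gamma$ and Stirling's formula give

$$c_j=\Gamma(a+1)j^{-a}e^{-h_j},\qquad h_j=\sum_{i\ge j}\Big\{a\log\Big(1+\frac1i\Big)-\log\Big(1+\frac ai\Big)\Big\}=O(1/j).\tag{5}$$

In particular $h_1=\log\Gamma(a+1)$. We denote by $\mu$ the Möbius function and put $\mu_1(x)=\sum_{k\le x}\mu(k)/k$. The prime number theorem with its classical error term gives $\mu_1(x)=O(\log^{-3}(ex))$ for $x\ge1$; see Montgomery and Vaughan (2007).

Two lemmas separate the cases $a>1$ and $a<1$.

**Lemma 1** *If $a>1$, then $c$ is invertible in $\ell^1_0$.*

**Proof** Comparing derivatives, for $u\ge0$,

$$0\le a\log(1+u)-\log(1+au)\le\frac{a(a-1)}2\,\frac{u^2}{1+u}.$$

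So $h_j$ decreases, and $0\le h_j\le a(a-1)/(2j)$.

Suppose $a\ge3/2$. Convolve $c$ with the sequence $(1,-2^{-a},0,\dots)$. The result is nonnegative, because $c_{2j}\ge2^{-a}c_j$, and its first term is $1$. As $\sum c_j=a/(a-1)$, its sum is $(1-2^{-a})a/(a-1)$. This is less than $2$ exactly when $a2^{-a}>2-a$. That inequality is clear for $a\ge2$, and for $3/2\le a<2$ it follows from $a2^{-a}>1/2$. A Neumann series now inverts the convolution, and hence $c$.

Suppose $\alpha=a-1\in(0,1/2]$. Write $c_j/\Gamma(a+1)=j^{-a}-e_j$, where $0\le e_j\le j^{-a}h_j$. The inverse of $(j^{-a})$ is $(\mu(j)j^{-a})$, whose norm is $\zeta(a)/\zeta(2a)$. It therefore suffices to prove $\zeta(a)\sum e_j<\zeta(2a)$.

By convexity, $h_1=\log\Gamma(2+\alpha)\le2\alpha\log\Gamma(5/2)<0.57\alpha$. Also $a2^{-a}\le1/(e\log2)$, and $aj^{-a}\le1/j$ for $j\ge3$. Thus

$$\sum_je_j\le0.57\alpha+\frac\alpha2\Big(\frac1{2e\log2}+\zeta(2)-\frac54\Big)<0.901\,\alpha.$$

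Convexity also gives $\zeta(a)\le1+\int_{3/2}^\infty x^{-a}dx$, so $\alpha\zeta(a)\le\alpha+(2/3)^\alpha<1.32$. Finally, $0.901\times1.32<1.2<\zeta(3)\le\zeta(2a)$. □

The next proof twists $Z$ by a multiplicative function, in the tradition of Bohr and of Davenport and Heilbronn (1936). We use the theorem of Hewitt and Williamson (1957): $u\in\ell^1_\beta$ is invertible if $\sum u_jj^{-z}$ is bounded away from zero on $\operatorname{Re}z\ge\beta$.

**Lemma 2** *If $0<a<1$, then $Z$ has zeros in $\operatorname{Re}z>1-a$. The supremum $\sigma_a$ of their real parts is finite, and $c$ is invertible in $\ell^1_\beta$ for every $\beta>\sigma_a$.*

**Proof** As $\operatorname{Re}z\to\infty$, $Z(z)\to1$ uniformly, so the real parts of the zeros are bounded above.

Let $\beta$ exceed both $1-a$ and the supremum of these real parts. Suppose $Z(z_n)\to0$ with $\operatorname{Re}z_n\ge\beta$. By Montel's theorem, a subsequence of $Z(\cdot+i\operatorname{Im}z_n)$ converges locally uniformly. Its limit tends to $1$ at $+\infty$ and has a zero with real part at least $\beta$. This contradicts Hurwitz's theorem. Hence $c$ is invertible in $\ell^1_\beta$.

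Assume now that $Z$ has no zeros. Then $c$ is invertible in $\ell^1_\beta$ for all $\beta>1-a$. Consequently $\sum c_j\chi(j)j^{-\beta}\ne0$ for every completely multiplicative $\chi$ with $|\chi|\le1$.

Put $x=a+\beta$ and $A=\sum_pp^{-x}$, the sum running over primes. For $|u|\le A$, take $\chi(p)=u/A$ at every prime. With $v_j=e^{-h_j}-1=O(1/j)$, formula (5) gives

$$\frac1{\Gamma(a+1)}\sum_jc_j\chi(j)j^{-\beta}=\prod_p\Big(1-\frac{u}{Ap^x}\Big)^{-1}+v_1+O\Big(\frac{|u|}A\Big).$$

As $x\downarrow1$ we have $A\to\infty$, and these zero-free holomorphic functions of $u$ converge locally uniformly to $e^u+v_1$. But $v_1=1/\Gamma(a+1)-1\ne0$, so the limit has zeros. This again contradicts Hurwitz's theorem. □

## 3 Identification of the prior guess

The positive results need the predictive renewal function only on a finite interval. Fix $0<b<\infty$.

**Proposition 1** *Let $a\ge1$, and let $P,P'$ be admissible. If $m_{a,P}=m_{a,P'}$ on $[0,b]$, then $P=P'$ on $[0,b]$. For $a=1$ we have $U=\exp_*H$ with $H=\sum_jP^{(j)}/j$, the measure $H$ is determined on $[0,b]$ by $m_{1,P}$ on $[0,b]$, and*

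$$P(t)=\sum_{k\ge1}\frac{\mu(k)}kH(t/k).\tag{6}$$

**Proof** Signed measures on $[0,b]$ form a commutative Banach algebra under truncated convolution, with norm $\|\nu\|=\int e^{-sx}d|\nu|$, where $s>0$. Dilations have norm at most $1$. If $\|A\|,\|A'\|\le\ell$, then

$$\|\exp_*A-\exp_*A'-(A-A')\|\le(e^\ell-1)\|A-A'\|.\tag{7}$$

Let $a>1$, $\Delta=P-P'$ and $\epsilon=\max(\|P\|,\|P'\|)$. There is no atom at $0$, so $\epsilon\to0$ as $s\to\infty$. Since $U=U'$ on $[0,b]$, (4) and (7) give

$$\|T\Delta\|\le\|\Delta\|\;a(a-1)\int_0^1\log\frac1{1-y}\,\big\{(1-y)^{-a\epsilon}-1\big\}(1-y)^{a-2}dy.$$

The integral tends to $0$ with $\epsilon$. By Lemma 1, $\|\Delta\|\le C\|T\Delta\|$ with $C$ independent of $s$. Taking $s$ large gives $\Delta=0$.

Let $a=1$. Then $w_k=1$, and (2) gives $U=\exp_*H$. The measures $H,H'$ are finite on $[0,b]$ and have no atom at $0$. So (7), with $s$ large, shows that $H=H'$ there. The $N$th partial sum of (6) equals

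$$\int\sum_{j\le t/x}\frac1j\,\mu_1\Big(\min\Big(N,\frac t{jx}\Big)\Big)\,dP(x).$$

The integrand is bounded in modulus by $C\sum_{j\le t/x}1/j$, which is integrable by admissibility. For $N\ge t/x$ it equals $\sum_{jk\le t/x}\mu(k)/(jk)=I_{(x\le t)}$. Dominated convergence proves (6). □

For $a=1$, the formula $U=\exp_*H$ is a form of the Cifarelli–Regazzini identity. It is also the Euler product for the generalized numbers of Beurling (1937), with $P$ in the role of the primes, and (6) is Riemann's inversion formula in that setting.

**Remark** Given $n\ge1$ observations, the posterior is $\mathcal D(a+n,\widetilde F_n)$, where $\widetilde F_n=(aP+\sum_i\delta_{X_i})/(a+n)$. Its total mass exceeds $1$. Hence, for every known $a>0$ and $n\ge1$, the Bayes estimator $E[M(t)\mid X_1,\dots,X_n]$ is finite, and its values on $[0,b]$ determine $\widetilde F_n$ on $[0,b]$.

**Proposition 2** *Let $0<a<1$ and $\beta>\sigma_a$. Suppose that $x^{-\beta}$ is integrable under both $P$ and $P'$. If $m_{a,P}=m_{a,P'}$ on $[0,b]$, then $P=P'$ on $[0,b]$.*

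**Proof** On $(0,b]$ use the submultiplicative norm $\|\nu\|=\int(b/x)^\beta e^{-sx}d|\nu|$, for which $\|\nu^{(j)}\|\le j^{-\beta}\|\nu\|$. Define $\Delta$ and $\epsilon$ as before. From (3) and $w_{k+l}\le w_kw_l$ we obtain

$$\|T\Delta\|\le Z(\beta)\big(e^{\epsilon Z(\beta)}-1\big)\|\Delta\|.$$

By Lemma 2, $T^{-1}$ is bounded independently of $s$. Let $s\to\infty$. □

## 4 Failure of identification when $a<1$

The main result of this section is Proposition 3. A zero $z_0$ of $Z$ gives an oscillating perturbation $t^{z_0}$ of the guess that is annihilated by $T$. This yields only first-order agreement near the origin. We must correct the perturbation so that agreement is exact for all $t$ and the perturbed guess is still a probability. We do so with Laplace transforms, after three lemmas.

Fix $0<a<1$ and $0<\beta_0<\sigma_a$. Choose a zero $z_0$ of $Z$ whose real part $\sigma$ is close enough to $\sigma_a$, and numbers $\beta,\gamma,\eta$, so that

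$$\sigma>\max(\beta_0,1-a),\qquad \sigma_a<\beta<\min(2\sigma,\sigma+1),\qquad 1-a<\gamma<\min(1,\sigma),\qquad \eta=\frac{1-a}4.$$

Let $V\ge1$ satisfy $\Pr(V>v)=\log^{-2}(ev)$. Let $p$ be the density of the product of $V$ and an independent Gamma$(\sigma,1)$ variable. Define $\varpi(r)=\log^{-3}(e/r)$ for $r\le1$, and $\varpi(r)=r^{-\sigma}$ for $r\ge1$. Then

$$C^{-1}x^{-1}\varpi(1/x)\le p(x)\le Cx^{\sigma-1}.\tag{8}$$

For the lower bound, restrict $V$ to $[1,2]$ when $x\le1$, and to $[x,2x]$ when $x\ge1$. The Laplace transform of $p$ is $\phi(s)=E(1+Vs)^{-\sigma}$. On $|\arg s|<3\pi/4$ it is holomorphic, is $O((1+|s|)^{-\sigma})$, and tends to $1$ as $s\to0$.

For a function $\psi$ and $0<y<1$, set

$$L[\psi](s)=\sum_j\frac{\psi(js)}j,\qquad Q[\psi](s,y)=\sum_j(1-y^j)\frac{\psi(js)}j,$$

$$B[\psi](s)=1+(1-a)\int_0^1\big(1-e^{-aQ[\psi](s,y)}\big)(1-y)^{a-2}dy.$$

We have $w_k=1+(1-a)\int_0^1(1-y^k)(1-y)^{a-2}dy$. If $\psi$ is the Laplace transform of an admissible guess and $\widehat F$ that of $F$, then (2) gives

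$$\int e^{-sx}dU(x)=E\frac1{1-\widehat F(s)}=e^{aL[\psi](s)}B[\psi](s),\qquad\operatorname{Re}s>0.\tag{9}$$

For $0<\delta\le\pi/10$ define

$$\Omega=\Big\{s\ne0:\ |\arg s|<\frac\pi2+\delta+\delta\min(1,|s|)^{\gamma/2}\Big\},\qquad\Omega_r=\Omega\cap\{|s|>r\}.$$

These sets are mapped into themselves by $s\mapsto\lambda s$, $\lambda\ge1$. Write $|D|_\alpha=\sup(1+|s|)^\alpha|D(s)|$, the supremum being over the domain in use. Constants $C$ may depend on the parameters above and on $\delta$.

**Lemma 3** *Let $0\le r<1$, let $D$ be holomorphic on $\Omega_r$ with $|D|_\sigma\le1/2$, and put $\psi=\phi+D$. Then $B=B[\psi]$ is holomorphic on $\Omega_r$. With $Q=Q[\psi]$ and constants independent of $r$ and $D$:*

*(i) $|e^{-aQ}|\le C$ and $|B(s)-1|\le C|s|^{a-1}$;*

*(ii) for $|s|\ge1$, both $Q$ and $B-1$ are $O(|s|^{-\sigma})$, and*
$$e^{aL[\psi]}B=1+\sum_jc_j\psi(js)+O(|s|^{-2\sigma});$$

*(iii) for $\lambda\ge1$ and $|\lambda s|\le1$,*
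$$\big|\,|s|^{1-a}B(s)-|\lambda s|^{1-a}B(\lambda s)\big|\le C|\lambda s|^{2\eta}.$$

**Proof** There is $r_0>0$ such that $\operatorname{Re}\psi\ge0$ for $|s|\le r_0$. The terms of $Q$ with $j|s|>r_0$ have bounded absolute sum. Thus $\operatorname{Re}Q\ge-C$. From $1-y^j\le(j(1-y))^\gamma$ we get $|Q|\le C((1-y)/|s|)^\gamma$, so

$$|1-e^{-aQ}|\le C\min\big\{1,((1-y)/|s|)^\gamma\big\}.$$

Holomorphy and (i) follow. For $|s|\ge1$ we have $|Q|\le C|s|^{-\sigma}(1-y)^\gamma$ and $|L[\psi]|\le C|s|^{-\sigma}$. Expanding the exponentials gives (ii).

In (iii) we may assume $|\lambda s|\le1/2$, by (i). Write $s=\rho\omega$ with $|\omega|=1$, and let $\rho'$ be either $\rho$ or $\lambda\rho$. For $u>0$ and $x\ge\rho$ put $f(x)=(1-e^{-ux})\psi(x\omega)/x$. Then

$$Q(\rho'\omega,e^{-\rho'u})=\rho'\sum_{j\ge1}f(j\rho'),\qquad|f(x)|\le Cu^\gamma x^{\gamma-1}(1+x)^{-\sigma}.$$

For $x\ge2\rho$, the disc with centre $x\omega$ and radius $C^{-1}x\min(1,x)^{\gamma/2}$ lies in $\Omega_r$; this is why the opening of $\Omega$ increases with $|s|$. Cauchy's estimate therefore gives $|f'(x)|\le Cu^\gamma x^{\gamma/2-2}$ for $x\ge2\rho$. Hence

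$$\Big|\rho'\sum_jf(j\rho')-\int_\rho^\infty f\Big|\le\rho'|f(\rho')|+\int_\rho^{2\rho'}|f|+\rho'\int_{2\rho'}^\infty|f'|\le Cu^\gamma(\lambda\rho)^{\gamma/2}.$$

The two values of $e^{-aQ(\rho'\omega,e^{-\rho'u})}$ thus differ by at most $C\min\{1,(u\sqrt{\lambda\rho})^\gamma\}$. The substitution $y=e^{-\rho'u}$ gives

$$\rho'^{\,1-a}B(\rho'\omega)=\rho'^{\,1-a}+(1-a)\int_0^\infty\big(1-e^{-aQ(\rho'\omega,e^{-\rho'u})}\big)J(\rho'u)\,u^{a-2}du,$$

where $J(v)=e^{-v}(v/(1-e^{-v}))^{2-a}$. Since $|J(v)-1|\le C\min(1,v)$, replacing $J$ by $1$ costs $O(\rho'^{\,1-a})$. The two remaining integrals differ by at most

$$C\int_0^\infty\min\{1,(u\sqrt{\lambda\rho})^\gamma\}\,u^{a-2}du\le C(\lambda\rho)^{(1-a)/2}.\qquad\square$$

We shall twice use the following observation.

**(O)** Let $g$ be holomorphic on an open sector, with $|g(s)-g(\lambda s)|\le K|\lambda s|^\kappa$ for $\lambda\ge1$ and $|\lambda s|\le1$, where $\kappa>0$. Then there is a constant $g_0$ with $|g(s)-g_0|\le K|s|^\kappa$ for $|s|\le1$.

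Indeed, as $\rho\downarrow0$, $g(\rho s)$ converges locally uniformly to a holomorphic function that is constant on rays, and hence constant.

The linearization of (9) at $\phi$ involves the coefficients

$$k_j(s)=\frac aj\Big\{1+\frac{1-a}{B[\phi](s)}\int_0^1(1-y^j)e^{-aQ[\phi](s,y)}(1-y)^{a-2}dy\Big\}.$$

**Lemma 4** *For $\delta$ small enough, $|B[\phi](s)|\ge C^{-1}\max(1,|s|^{a-1})$ and $|k_1(s)|\ge C^{-1}$ on $\Omega$.*

**Proof** Write $L,Q,B$ for the functions associated with $\phi$. Apply Lemma 3 with $D=0$ and $\delta=\pi/10$, and work on the sector $|\arg s|<3\pi/5$.

By (O), $s^{1-a}B(s)$ has a limit at $0$. For real $s\le1/2$ we have $Q\ge0$. Moreover $Q\ge C^{-1}$ when $1-y\ge s$, as the terms $1/s\le j\le2/s$ show. So the limit is positive, and consequently $k_1\to a$ as $s\to0$. As $s\to\infty$, both $B$ and $k_1$ tend to $1$. The claimed bounds therefore hold for small and for large $|s|$.

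For $\operatorname{Re}s>0$, (2) and the identity $\int_0^1y^k(1-y)^{a-1}dy=w_k/(a+k)$ give

$$e^{aL}Bk_1=aE\frac1{1-\widehat F(s)}+a(1-a)\int_0^1v^{a-1}E\frac1{1-v\widehat F(s)}\,dv.$$

Now $\operatorname{Re}(1-\xi)^{-1}\ge1/2$ for $|\xi|<1$. So both this expression and (9) have real part at least $1/2$. By continuity, $B$ and $Bk_1$ do not vanish on the imaginary axis away from $0$ either. Compactness handles the remaining range of $|s|$, provided $\delta$ is small. □

Fix such a $\delta$. Since $(1-a)\int_0^1(1-y^j)(1-y)^{a-2}dy=w_j-1\le Cj^{1-a}$, Lemmas 3 and 4 give

$$|k_j(s)-a/j|\le Cj^{-a}\min(1,|s|)^{1-a},\qquad|k_j(s)-c_j|\le Cj^{-a}|s|^{-\sigma}\quad(|s|\ge1).\tag{10}$$

They also show that $R_D=B[\phi+D]/B[\phi]$ satisfies, for $D$ as in Lemma 3,

$$|R_D(s)|\le C,\qquad|R_D(s)-R_D(\lambda s)|\le C|\lambda s|^{2\eta}\quad(\lambda\ge1,\ |\lambda s|\le1).\tag{11}$$

For any $D$ holomorphic on $\Omega_r$ with $|D|_\sigma<\infty$, put

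$$\mathcal KD(s)=\frac d{dt}R_{tD}(s)\Big|_{t=0}=\sum_j\big(k_j(s)-a/j\big)D(js).$$

Cauchy's estimate in $t$, applied to (11), gives

$$|\mathcal KD(s)-\mathcal KD(\lambda s)|\le C|D|_\sigma|\lambda s|^{2\eta}\qquad(\lambda\ge1,\ |\lambda s|\le1).\tag{12}$$

For $\alpha\in\{\sigma,\beta\}$, let $\mathcal X_\alpha$ be the Banach space of holomorphic functions on $\Omega$ with finite norm

$$\|G\|_\alpha=|G|_\alpha+\sup_{\lambda\ge1,\ |\lambda s|\le1}\frac{|G(s)-G(\lambda s)|}{|\lambda s|^\eta}.$$

The operator $\mathcal MG(s)=\sum_k\mu(k)G(ks)/k$ is the inverse of $L$ on functions with power decay at infinity. It satisfies

$$|\mathcal MG|_\alpha\le C\|G\|_\alpha,\tag{13}$$

and the same holds on $\Omega_r$ with the same constant. For $|s|\ge1$ this is immediate. For $|s|<1$, the terms with $k>1/|s|$ contribute $O(|G|_\alpha)$, and the others sum to

$$G(s)\mu_1(1/|s|)+O\Big(\|G\|_\alpha\sum_{k\le1/|s|}|ks|^\eta/k\Big)=O(\|G\|_\alpha).$$

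**Lemma 5** *For each $Y\in\mathcal X_\beta$ there is exactly one $G\in\mathcal X_\beta$ such that $aG+\mathcal K\mathcal MG=Y$.*

**Proof** In terms of $D=\mathcal MG$, the equation is

$$\sum_jk_j(s)D(js)=Y(s).\tag{14}$$

Consider holomorphic functions on $\Omega_R$ with norm $\sup|s|^\beta|D(s)|$. By Lemma 2, the operator $D\mapsto\sum c_jD(j\,\cdot)$ is invertible there, with a bound independent of $R$. By (10), it differs from the operator in (14) by $O(R^{-\sigma})$ in norm. So (14) has a unique solution on $\Omega_R$ for large $R$.

The formula $D(s)=k_1(s)^{-1}\{Y(s)-\sum_{j\ge2}k_j(s)D(js)\}$ extends this solution uniquely and holomorphically to $\Omega_{R/2}$, then to $\Omega_{R/4}$, and so on. We obtain a solution on $\Omega$ for which

$$N(r)=\sup_{\Omega_r}(1+|s|)^\beta|D(s)|<\infty\qquad(r>0).$$

It remains to show that $G=L[D]=(Y-\mathcal KD)/a$ belongs to $\mathcal X_\beta$.

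Let $0<r<r_1<1$. Split the sum defining $\mathcal KD$ at $j|s|=r_1$ and use (10). Since $\beta>1-a$, we find on $\Omega_r$

$$|G|_\beta\le C\{\|Y\|_\beta+N(r_1)+r_1^{4\eta}N(r)\}.$$

Bound the difference quotient in $\|G\|_\beta$ by means of (12) when $|\lambda s|\le r_1$, and by $2r_1^{-\eta}|G|_\beta$ otherwise. Together with (13), this gives, with norms taken on $\Omega_r$,

$$C^{-1}N(r)\le\|G\|_\beta\le Cr_1^{-\eta}\{\|Y\|_\beta+N(r_1)\}+Cr_1^\eta N(r).$$

The constants do not depend on $r$ or $r_1$. Fix $r_1$ small enough to absorb the last term, and let $r\downarrow0$. □

**Proposition 3** *Let $0<a<1$ and $0<\beta_0<\sigma_a$. There is a family of pairwise distinct admissible guesses $P_\epsilon$, $|\epsilon|<\epsilon_0$, with strictly positive densities on $(0,\infty)$ and $\int x^{-\beta_0}dP_\epsilon<\infty$, such that*

$$m_{a,P_\epsilon}(t)=m_{a,P_0}(t)\qquad\text{for all }t\ge0.$$

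**Proof** Let $G_0(s)=(1+s)^{-z_0}+(1+s)^{-\bar z_0}$, which belongs to $\mathcal X_\sigma$ but not to $\mathcal X_\beta$. For small $(\epsilon,G_1)\in\mathbb C\times\mathcal X_\beta$, put

$$G=\epsilon G_0+G_1,\qquad D=\mathcal MG,\qquad\mathcal N(\epsilon,G_1)=e^{aG}R_D-1.$$

By (13), $|D|_\sigma\le1/2$. For $|s|\ge1$, Lemma 3(ii) gives

$$\mathcal N(\epsilon,G_1)(s)=\sum_jc_jD(js)+O(|s|^{-2\sigma}).$$

Here $\mathcal MG_0(s)$ is a linear combination of $s^{-z_0}$ and $s^{-\bar z_0}$, up to $O(|s|^{-\sigma-1})$. These two powers contribute nothing to the sum, because $Z(z_0)=Z(\bar z_0)=0$. Thus $\mathcal N(\epsilon,G_1)(s)=O(|s|^{-\beta})$.

With (11), this shows that $\mathcal N$ maps a neighbourhood of the origin boundedly into $\mathcal X_\beta$. Its composition with each point evaluation is holomorphic. A bounded map that is holomorphic when tested against a separating family of functionals is holomorphic (Arendt and Nikolski (2000)), so $\mathcal N$ is holomorphic.

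We have $\mathcal N(0,0)=0$. The derivative in $G_1$ at the origin is $aI+\mathcal K\mathcal M$, an isomorphism by Lemma 5. The implicit function theorem gives a locally unique $G_1(\epsilon)$ with $\mathcal N(\epsilon,G_1(\epsilon))=0$ and $\|G_1(\epsilon)\|_\beta\le C|\epsilon|$. Since $G=L[D]$, this solution satisfies

$$e^{aL[\phi+D]}B[\phi+D]=e^{aL[\phi]}B[\phi].\tag{15}$$

From now on $\epsilon$ is real. By uniqueness, $D(\bar s)=\overline{D(s)}$. Different values of $\epsilon$ give different $D$, because $G_0\notin\mathcal X_\beta$.

It remains to prove that $\phi+D$ is the Laplace transform of a probability density. Put $\theta=\pi/2+\delta/2$. Observation (O) and Cauchy's estimate give

$$|sG'(s)|\le C|\epsilon|\min(|s|^\eta,|s|^{-\sigma}),\qquad|\arg s|\le\theta.$$

Partial summation gives $D(s)=-\int_1^\infty\mu_1(x)\,sG'(xs)\,dx$. For $|s|\le1$, split this integral at $x=|s|^{-1/2}$ and use $\mu_1(x)=O(\log^{-3}(ex))$. For $|s|\ge1$ use (13). The result is

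$$|D(s)|\le C|\epsilon|\,\varpi(|s|),\qquad|\arg s|\le\theta.\tag{16}$$

Define the real function

$$d(x)=\frac1{2\pi i}\int e^{sx}D(s)\,ds,\qquad x>0,$$

where the contour runs from $\infty e^{-i\theta}$ to $0$ and then to $\infty e^{i\theta}$. By Fubini's theorem and Cauchy's formula, the Laplace transform of $d$ is $D$.

Replace the part of the contour inside $|s|=1/x$ by the arc of that circle through $1/x$. Since $\varpi(ur)\le(1+\log u)^3\varpi(r)$ for $u\ge1$, (16) and (8) give

$$|d(x)|\le C|\epsilon|\,x^{-1}\varpi(1/x)\le C|\epsilon|\,p(x).$$

Moreover $\int d=D(0+)=0$, by (16). For small $|\epsilon|$, therefore, $p+d$ is a probability density lying between $p/2$ and $3p/2$. Call its law $P_\epsilon$. By (8), it is admissible and integrates $x^{-\beta_0}$. By (9) and (15), all the $P_\epsilon$ have the same measure $U$. □

## 5 Centring the prior on a given renewal function

Suppose the prior opinion is the renewal function $M_0$ of a law $F_0$ on $(0,\infty)$, and take $a=1$. The renewal measure of $F_0$ is $\exp_*H_0$, where $H_0=\sum_kF_0^{*k}/k$. By Proposition 1, the only candidate for $P$ is (6) with $H=H_0$. The next result shows that this candidate fails for every phase-type law on $(0,\infty)$.

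**Proposition 4** *Let $F_0$ be a probability on $(0,\infty)$ with rational Laplace transform. There is no guess $P$ such that $m_{1,P}=M_0$ on $[0,\infty)$. In particular, $m_{1,P}(t)\equiv\lambda t$ is impossible for every $\lambda>0$.*

**Proof** The transform $\widehat F_0$ vanishes at infinity and has its poles in $\operatorname{Re}s<0$. So $F_0$ has a density and a finite mean, and the only zero of $1-\widehat F_0$ in $\operatorname{Re}s\ge0$ is a simple zero at $0$. Hence

$$\frac1{1-\widehat F_0(s)}=\frac{\prod_{i=1}^q(1+\alpha_i/s)}{\prod_{i=1}^{q-1}(1+\beta_i/s)},\qquad\operatorname{Re}\alpha_i>0,\quad\operatorname{Re}\beta_i>0.$$

Suppose $m_{1,P}=M_0$, and let $\psi$ be the Laplace transform of $P$. From $U=\exp_*H$ we get, for $s>0$,

$$\sum_j\frac{\psi(js)}j=\sum_i\log(1+\alpha_i/s)-\sum_i\log(1+\beta_i/s).$$

Multiply by $s^{z-1}$, with $0<z<1$, and integrate over $s>0$. The left side becomes $\Gamma(z)\zeta(1+z)\int x^{-z}dP$. The term $\log(1+\alpha/s)$ becomes $\alpha^z\Gamma(z)\Gamma(1-z)/z$. Therefore

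$$\int x^{-z}dP(x)=\frac{\Gamma(1-z)\,g(z)}{z\,\zeta(1+z)},\qquad g(z)=\sum_i\alpha_i^z-\sum_i\beta_i^z.\tag{17}$$

The entire function $z\zeta(1+z)$ has no zero in the real interval $(-3,1)$, so the right side of (17) is holomorphic near that interval. By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder (1941), Chapter II). Applied to the law of $\log x$ on $x\ge1$, it shows that the integral in (17) converges throughout $-3<\operatorname{Re}z<1$.

It follows that $g(\rho-1)=0$ for every nontrivial zero $\rho$ of $\zeta$, with at least the same multiplicity. By the Riemann–von Mangoldt formula, $g$ then has at least $C^{-1}R\log R$ zeros in $|z|\le R$ for large $R$. But $g$ is entire of exponential type and $g(0)=1$, so Jensen's formula allows only $O(R)$ zeros. □

**Remark** For $M_0(t)=t$ we have $dH_0(x)=(1-e^{-x})dx/x$, and the candidate (6) has density

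$$\sum_{n\ge1}\frac{(-x)^{n-1}}{n!\,\zeta(n+1)}.$$

This is a close relative of the series used by Riesz (1916) and by Hardy and Littlewood (1916) to reformulate the Riemann hypothesis. It is positive near $0$. Using it on a short interval $[0,b]$, and placing the remaining mass beyond $b$, reproduces the Poisson renewal function on $[0,b]$. Proposition 4 says that no guess does so for all times.

## 6 Conclusions

With the total mass $a$ fixed, finite expected counts identify every Dirichlet prior guess on $(0,\infty)$ exactly when $a\ge1$, that is, when the prior carries the weight of at least one observation. For $a<1$, different priors can predict exactly the same expected count at every horizon, and the behaviour of the guess near the origin decides whether this can be excluded. Identification does not mean that expected counts can be chosen freely: at $a=1$, the Poisson renewal function and all phase-type ones are unattainable on the whole half-line.

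We have not computed the exponent $\sigma_a$, and we do not know whether Proposition 4 extends to $a\ne1$.

## References

Arendt, W. and Nikolski, N. (2000). Vector-valued holomorphic functions revisited. *Mathematische Zeitschrift*, **234**, 777–805.

Beurling, A. (1937). Analyse de la loi asymptotique de la distribution des nombres premiers généralisés. I. *Acta Mathematica*, **68**, 255–291.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *The Annals of Statistics*, **18**, 429–442.

Coen, A., Gutiérrez, L. and Mena, R. H. (2019). Modeling failures times with dependent renewal type models via exchangeability. arXiv:1905.05145.

Conti, P. L. and Muliere, P. (manuscript). Predictive Bayesian nonparametric renewal function estimation.

Davenport, H. and Heilbronn, H. (1936). On the zeros of certain Dirichlet series. *Journal of the London Mathematical Society*, **11**, 181–185.

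Dolera, E. and Favaro, S. (2026). On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas. arXiv:2608.10215.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, **1**, 209–230.

Hardy, G. H. and Littlewood, J. E. (1916). Contributions to the theory of the Riemann zeta-function and the theory of the distribution of primes. *Acta Mathematica*, **41**, 119–196.

Hewitt, E. and Williamson, J. H. (1957). Note on absolutely convergent Dirichlet series. *Proceedings of the American Mathematical Society*, **8**, 863–868.

Lijoi, A. and Regazzini, E. (2004). Means of a Dirichlet process and multiple hypergeometric functions. *The Annals of Probability*, **32**, 1469–1495.

Montgomery, H. L. and Vaughan, R. C. (2007). *Multiplicative Number Theory I. Classical Theory.* Cambridge University Press, Cambridge.

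Riesz, M. (1916). Sur l'hypothèse de Riemann. *Acta Mathematica*, **40**, 185–190.

Widder, D. V. (1941). *The Laplace Transform.* Princeton University Press, Princeton.
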